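# When Is Commitment Optimal in Combinatorial Rising Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial rising bandit, a set of base arms (a super arm) is played in each round, and every base arm improves with use. Committing to one super arm is known to be optimal for additive rewards and suboptimal on a $k$-MAX instance. We determine the exact boundary for every family of equal-sized super arms and every continuous, symmetric, strictly increasing reward. A constant policy is optimal on all instances if and only if (i) the super arms are disjoint, (ii) they locally form a matroid and the reward is supermodular, or (iii) the reward is a convex increasing function of an additive score. In every other case, there are instances on which one switch beats all constant policies by an amount linear in the horizon. Condition (iii) also marks the computational boundary. For each such reward that is a rational polynomial in at least four variables, planning over listed super arms takes polynomial time if (iii) holds and is NP-hard otherwise.

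## 1 Introduction

Many decisions are assembled from parts that improve with practice, such as the links of a route or the members of a team. Song et al. (2026) model such problems as Combinatorial Rising Bandits (CRB). Since super arms share base arms, practice gained in one super arm carries over to others.

This sharing changes the benchmark against which regret is measured. Without sharing, it is optimal to repeat a single action (Heidari et al., 2016). Song et al. show that this remains true for additive rewards. They also give a $k$-MAX instance on which a deviation gains a bounded amount. Their results do not decide what happens for other rewards, such as the product reward that describes the reliability of a path. Nor do they say whether the combinatorial structure matters. We therefore ask: *for which pairs of a super-arm family and a reward is a constant policy always optimal?*

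**Toy example.** Two super arms of size three share one base arm, whose mean at its $n$-th pull is $x=n/T$. The other two means are fixed at $(1/2,1/2)$ in the first super arm and $(1,1/5)$ in the second. Under the reward $x_1x_2+x_1x_3+x_2x_3$, the super arms pay $x+1/4$ and $6x/5+1/5$. Switching from the first to the second at time $T/4$ beats both constant policies by $T/160+O(1)$. Our results show that either of two changes removes this advantage for *all* learning curves. One is to use the reward $x_1x_2x_3$. The other is to allow every triple that contains the shared arm.

It turns out that there are two reasons to switch. The first is *staggering*: when base arms are substitutes, it is cheaper to train them at different times. The second is *reversal*: as in the example, the best partners of a base arm can change as it improves. Supermodularity excludes staggering. Reversal can be excluded through the family, by matroid exchange, or through the reward, by additive separability. We prove that no intermediate combination of family and reward suffices.

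The paper makes three contributions:

- We classify the pairs for which constant policies are optimal, and show that the worst-case regret of the best constant policy is either zero or $\Theta(T)$ (Section 3).
- We prove that, for a fixed polynomial reward, planning is either polynomial-time solvable or NP-hard (Section 4).
- We apply the classification to paths, matchings, spanning trees, and all rewards that depend on the number of successful base arms (Section 5).

Appendix A discusses earlier work and the classical ideas that we use.

## 2 Problem formulation

There are $K$ base arms and a nonempty family $\mathcal S\subseteq 2^{[K]}$ of super arms. The $n$-th pull of base arm $i$ has mean $\mu_i(n)\in[0,1]$, and each curve $\mu_i$ is nondecreasing. Let $N_{i,t}$ count the pulls of $i$ up to and including round $t$. A *schedule* $\pi=(S_1,\dots,S_T)\in\mathcal S^T$ has value
$$
J(\pi)=\sum_{t=1}^T r\big(S_t,(\mu_i(N_{i,t}))_{i\in S_t}\big),
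$$
where $r$ is the expected reward. The expected cumulative reward of any policy is an average of such values, so some schedule is optimal among all policies.

**Assumption 1** (Concave curves). The increments $\mu_i(n+1)-\mu_i(n)$ are nonincreasing in $n$.

**Assumption 2** (Regular reward). All super arms have size $L$, and $r(S,x)=F(x)$. The function $F:[0,1]^L\to\mathbb R$ is continuous, symmetric, and strictly increasing in each coordinate on $(0,1)^L$.

For $w\in[0,1]^K$ we write $w_S=(w_i)_{i\in S}$. We abbreviate $(A\setminus\{a\})\cup\{b\}$ to $A-a+b$, and put $d(A,B)=|A\setminus B|$.

**Regret of commitment.** Let $\pi^S$ play $S$ in every round. The worst-case regret of the best constant policy is
$$
\mathrm{Gap}_T(\mathcal S,F)=\sup_{\mu}\Big[\max_{\pi\in\mathcal S^T}J(\pi)-\max_{S\in\mathcal S}J(\pi^S)\Big],
$$
where the supremum is over curves satisfying Assumption 1.

## 3 Characterization of optimality

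The classification uses one property of families and two properties of rewards.

**Definition 1** (Local matroid). A pair $(A,B)$ of super arms *exchanges* if for every $a\in A\setminus B$ there is $b\in B\setminus A$ with $A-a+b\in\mathcal S$. The family is a *matroid* (given by its bases) if every pair exchanges. It is *locally a matroid* if every pair with $A\cap B\ne\emptyset$ exchanges.

For $L\le2$, every family is locally a matroid. For $L\ge3$, the local matroids are exactly the unions of matroids on disjoint ground sets (Terai & Trung, 2012, Corollary 2.8).

**Definition 2** (Reward classes). $F$ is *supermodular* if $F(x\vee y)+F(x\wedge y)\ge F(x)+F(y)$ for all $x,y$. It is *convex-additive* if
$$
F(x)=\phi\Big(\sum_{i=1}^L u(x_i)\Big)\qquad\text{on }(0,1)^L,
$$
where $u$ and $\phi$ are continuous and strictly increasing, and $\phi$ is convex.

We first show when commitment fails.

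**Theorem 1.** *Under Assumption 2, suppose that two distinct super arms intersect and that one of the following holds:*

*(a) $F$ is not supermodular;*

*(b) $\mathcal S$ is not locally a matroid and $F$ is not convex-additive.*

*Then there is $c>0$ with the following property. For every large $T$, there are curves satisfying Assumption 1 on which a schedule with one switch earns at least $cT$ more than every constant policy.*

The difficulty is that both $\mathcal S$ and $F$ are fixed. We cannot delete inconvenient super arms, and bounded means do not let us penalize them arbitrarily. The proof, in Appendix B.2, shows that a minimal violation of exchange nevertheless gives two super arms that can be made to dominate all the others.

The converse needs neither concavity nor strict monotonicity.

**Theorem 2.** *For arbitrary nondecreasing curves and every $T$, some constant policy is optimal in each of the following cases.*

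*(a) $\mathcal S$ is arbitrary, with super arms of any sizes, and*
$$
r(S,x)=\phi\Big(c_S+\sum_{i\in S}u_i(x_i)\Big).
$$
*Here $c_S\in\mathbb R$, each $u_i$ is nondecreasing on an interval containing the values of $\mu_i$, and $\phi$ is convex and nondecreasing on an interval containing all its possible arguments.*

*(b) All super arms have the same size, $\mathcal S$ is locally a matroid, and $r(S,x)=F(x)$ with $F$ symmetric, nondecreasing and supermodular.*

Appendix B.3 proves this by showing that any schedule is matched by committing to a super arm that is best at the schedule's final means. Together, the two theorems give the classification.

**Theorem 3** (Trichotomy). *Under Assumptions 1 and 2, $\mathrm{Gap}_T(\mathcal S,F)=0$ for all $T$ if and only if at least one of the following holds:*

*(i) the super arms are pairwise disjoint;*

*(ii) $\mathcal S$ is locally a matroid and $F$ is supermodular;*

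*(iii) $F$ is convex-additive.*

*In every other case, $\mathrm{Gap}_T(\mathcal S,F)=\Theta(T)$.*

*Proof.* In case (i), the super arms form an ordinary rising bandit. This is Theorem 2(a) for singletons, after rescaling. Case (ii) is Theorem 2(b). In case (iii), apply Theorem 2(a) to the curves $\varepsilon+(1-2\varepsilon)\mu_i$ and let $\varepsilon\to0$. If all three conditions fail, Theorem 1 gives the lower bound. The upper bound holds because $F$ is bounded. ∎

Thus, in cases (i)–(iii), a learner's regret against the best fixed super arm equals its regret against the optimal policy. In every other case, the two differ by $\Omega(T)$ on some instance.

## 4 Complexity analysis

Fix a polynomial $F$ with rational coefficients that satisfies Assumption 2. An input to the problem $\mathrm{Plan}(F)$ consists of a list of super arms, a horizon $T$ in binary, a rational threshold, and curves satisfying Assumption 1. The curves are piecewise linear, and are given by integer breakpoints and rational values. The question is whether some schedule has value at least the threshold.

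**Theorem 4** (Dichotomy). *Let $L\ge4$. If $F$ is convex-additive, then $\mathrm{Plan}(F)$ is solvable in polynomial time. Otherwise it is NP-hard. If $F$ is not supermodular, hardness holds for $L=3$ as well.*

Hence, unless P = NP, the only such rewards that admit efficient exact planning are those for which commitment is always optimal. The proof, in Appendix B.4, iterates staggering or reversal to force many switches, and encodes a vertex cover in the base arms that are reused.

## 5 Applications

Suppose that outcomes are independent Bernoulli variables, and that the reward is $g(k)$ when exactly $k$ base arms succeed. Let $g$ be nondecreasing and nonconstant, with increments $a_k=g(k+1)-g(k)$.

**Corollary 1.** *The expected reward satisfies Assumption 2. It is supermodular if and only if $a_0\le\dots\le a_{L-1}$. For $L\ge3$, it is convex-additive if and only if, up to a positive affine change, it equals*
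$$
\sum_i x_i\qquad\text{or}\qquad\prod_i\big(\theta+(1-\theta)x_i\big)\quad\text{for some }\theta\in[0,1).
$$

Appendix B.5 contains the calculation.

The tasks studied by Song et al. fall on both sides of Definition 1. Spanning trees and $k$-subsets form matroids. Monotone corner-to-corner paths in a grid with at least $2\times2$ cells are not locally a matroid, since some intersect but no two differ in a single edge. Maximum matchings of a complete bipartite graph are not locally a matroid when $L\ge3$, as one sees by swapping the partners of two vertices. Table 1 lists the consequences.

**Table 1.** $\mathrm{Gap}_T$ for overlapping families with $L\ge3$. Song et al. proved the first row.

| Expected reward | Spanning trees, $k$-subsets | Grid paths, matchings |
|---|---|---|
| Sum | $0$ | $0$ |
| Product | $0$ | $0$ |
| Power mean with exponent $p\le1$ | $0$ | $0$ |
| $\sum_{i<j}x_ix_j$ | $0$ | $\Theta(T)$ |
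| Power mean with exponent $p>1$ | $\Theta(T)$ | $\Theta(T)$ |
| Probability of at least $j$ successes, $1\le j<L$ | $\Theta(T)$ | $\Theta(T)$ |

Theorem 2(a) also covers the product reward on paths of unequal lengths. Applying it to $(\sum_{i\in S}x_i^{-p})^{-1/p}$ and letting $p\to\infty$ shows that commitment is optimal for the bottleneck reward $\min_{i\in S}x_i$ on every family.

## 6 Conclusion

For regular rewards, commitment is optimal in exactly three situations and incurs linear worst-case regret in all others. The necessity part assumes symmetry, equal sizes and strict monotonicity. The last assumption cannot simply be dropped, since the bottleneck reward is not convex-additive. We leave open the classification of weakly increasing rewards and the remaining complexity cases with $L\le3$.

# Appendix

Appendix A relates our results to earlier work. Appendix B proves Theorems 1, 2 and 4 and Corollary 1.

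## A Comparison with earlier work

Heidari et al. (2016) proved that constant policies are optimal for single arms with nondecreasing curves; see also Metelli et al. (2022, Theorem 4.1). Case (i) of Theorem 3 is their result. Song et al. (2026) proved the additive case of (iii). They deduced an approximation factor $B_U/B_L$ for rewards lying between $B_L\sum_i x_i$ and $B_U\sum_i x_i$. That bound gives exact optimality only for additive rewards, and it is vacuous for products and bottlenecks, where $B_L=0$. Our results add the nonlinear optimal cases and prove that the list is complete.

Genalti et al. (2026) study graph-triggered bandits, in which a pull also improves neighboring arms. They show that planning is NP-hard on general graphs and easy on disjoint unions of cliques. In their model a single arm determines the reward, so the question of how outcomes are aggregated does not arise.

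Our proofs draw on several classical ideas. Sorting increases supermodular sums (Lorentz, 1953). Matroids have bases that dominate all others coordinatewise (Gale, 1968). Independence of preferences yields additive representations (Leontief, 1947; Debreu, 1960; Gorman, 1968). In particular, the first step of Lemma 3 below is a special case of Gorman's argument for overlapping separable sets, and the polynomial $W$ in Lemma 4 expresses Leontief's criterion. The notion of a local matroid is from Terai and Trung (2012).

## B Proof of theorems

### B.1 Classical tools

**Fact 1** (Brualdi, 1969). If $B$ and $S$ are bases of a matroid, there is a bijection $\sigma:B\setminus S\to S\setminus B$ such that every $B-i+\sigma(i)$ is a base.

**Fact 2** (Debreu, 1960; see Wakker, 1988). Let $L\ge3$, and let $F$ be continuous and strictly increasing on $(0,1)^L$. Suppose that the sign of $F(x)-F(x')$ is unchanged whenever coordinates on which $x$ and $x'$ agree receive other common values. Then there are continuous $u_1,\dots,u_L$ such that
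$$
F(x)\ge F(x')\iff\sum_i u_i(x_i)\ge\sum_i u_i(x'_i).
$$
They are unique up to a common positive factor and separate additive constants.

**Fact 3** (Topkis, 1978). A function on a product of intervals is supermodular if and only if it is supermodular in each pair of coordinates with the others fixed.

**Fact 4** (Lorentz, 1953). Let $G$ be supermodular on a product of intervals containing $z^1,\dots,z^T$. Let $\bar z_i^t$ be the $t$-th smallest of $z_i^1,\dots,z_i^T$. Then $\sum_tG(z^t)\le\sum_tG(\bar z^t)$.

To see Fact 4, repeatedly replace two incomparable vectors by their meet and join. This preserves the multiset of values in each coordinate, does not decrease $\sum_tG(z^t)$, and strictly increases $\sum_t(\sum_i z_i^t)^2$. The process therefore ends in a chain, which is the sorted arrangement.

### B.2 Proof of Theorem 1

**Set up.** For $1\le m\le L-1$, say that $\mathcal S$ *isolates order $m$* if the following holds. Take any $h\in(0,1)$ and any $y,y'\in(0,h)^m$ with $2m$ distinct entries and
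$$
F(h\mathbf 1,y)<F(h\mathbf 1,y').
$$
Then there are super arms $A,B$ with $d(A,B)=m$, and weights $w\in(0,1)^K$, such that:

- $w$ equals $h$ on $A\cap B$, lists $y$ on $A\setminus B$, and lists $y'$ on $B\setminus A$;
- $B$ is the unique maximizer of $F(w_S)$ over $\mathcal S$.

**Lemma 1** (Isolation). *If two distinct super arms intersect, then $\mathcal S$ isolates some order. If $\mathcal S$ is not locally a matroid, it isolates an order $m\ge2$.*

*Proof.* Once $A$ and $B$ are chosen, put $C=A\cap B$. Give all arms outside $A\cup B$ a positive weight $\ell$ below every entry of $y$ and $y'$. Say that $S'$ *dominates* $S$ if some bijection $S\to S'$ decreases no weight.

It suffices that every super arm $S$ be dominated by $A$ or by $B$. If $A$ dominates $S$, then $F(w_S)\le F(w_A)<F(w_B)$. If $B$ dominates $S\ne B$, then $S$ has a weight that does not occur in $B$, so $F(w_S)<F(w_B)$ by strict monotonicity. This sufficient condition is symmetric in $A$ and $B$. We may therefore place $y$ and $y'$ on either side and rename the sets afterwards.

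If $\mathcal S$ is locally a matroid, one exchange gives a pair $A,B$ at distance one, and $L\ge2$. One of these two sets consists of the $L$ heaviest arms, so it dominates every super arm.

Otherwise, choose intersecting $A,B$ and $a\in A\setminus B$ such that
$$
A-a+b\notin\mathcal S\qquad\text{for all }b\in B\setminus A,\tag{1}
$$
with $m=d(A,B)$ as small as possible. Then $2\le m\le L-1$. Every pair at distance less than $m$ intersects, and hence exchanges.

*Case $m=2$.* Write $A=C+a+a'$ and $B=C+b+b'$. Give the largest of the four entries to $a'$, the other entry of the same vector to $a$, and the remaining vector to $b,b'$.

If $S\supseteq C+a'$, then by (1) its remaining arm is $a$ or has weight $\ell$. So $A$ dominates $S$. Otherwise, $S$ has at least two arms outside $C+a'$. It is then dominated by $C$ together with the two heaviest of $a,b,b'$. That set either equals $B$ or is dominated by $A$.

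*Case $m\ge3$.* We first claim that
$$
B-b+a'\notin\mathcal S\qquad\text{for all }b\in B\setminus A,\ a'\in A\setminus B.\tag{2}
$$
Suppose that $B'=B-b+a'\in\mathcal S$. It has distance $m-1$ from $A$. If $a'\ne a$, exchanging $a$ in the pair $(A,B')$ contradicts (1). If $a'=a$, an exchange in the pair $(B',A)$ gives a super arm
$$
B''=B-b-b'+a+a'',
$$
where $b'\in B\setminus A$ and $a''\in A\setminus B$, with $b'\ne b$ and $a''\ne a$. Since $d(B'',B)=2<m$, we can exchange $a$ in the pair $(B'',B)$. This puts $B-b+a''$ or $B-b'+a''$ in $\mathcal S$, which we have just excluded. So (2) holds.

Place $y$ and $y'$ in any order, and let $S\in\mathcal S$. Suppose first that $d(B,S)<m$. The super arms between $B\cap S$ and $B\cup S$ are pairwise at distance less than $m$, so they form a matroid. Take $\sigma$ from Fact 1. By (2), each $i\in B\setminus S$ satisfies $i\in C$ or $\sigma(i)\notin A\cup B$. In both cases $w_{\sigma(i)}\le w_i$, so $B$ dominates $S$.

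Suppose instead that $d(B,S)\ge m$. Then $|S\cap B|\le|C|$, that is, $|S\cap(B\setminus A)|\le|C\setminus S|$. Fix $S\cap A$ pointwise, map $S\cap(B\setminus A)$ injectively into $C\setminus S$, and map the arms of weight $\ell$ onto the rest of $A$. This shows that $A$ dominates $S$. ∎

**Lemma 2** (Linear gain). *Let $A,B,w,y$ be as in the definition of isolation. Let $f_i:[0,\infty)\to(0,1)$ be continuous, concave, nondecreasing and eventually equal to $w_i$, with $f_i$ constant for $i\notin B$. Put $x(s)=f_{A\cap B}(s)$ and $v(s)=f_{B\setminus A}(s)$. Suppose that, for some $\eta>0$,*
$$
\Gamma:=\int_0^\eta\!\big[F(x(s),y)-F(x(s),v(s))\big]ds+\int_\eta^\infty\!\big[F(x(s),v(s-\eta))-F(x(s),v(s))\big]ds>0.
$$
*Then the conclusion of Theorem 1 holds.*

*Proof.* Choose $H>\eta$ so large that the second integrand vanishes beyond $H$ and $B$ maximizes $I_S=\int_0^HF(f_S(s))\,ds$. This is possible because $B$ uniquely maximizes $F(w_S)$. The curves $\mu_i(n)=f_i(nH/T)$ satisfy Assumption 1. Let $\pi$ play $A$ for $\lfloor\eta T/H\rfloor$ rounds and $B$ afterwards. By uniform continuity, as $T\to\infty$,
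$$
\tfrac HT J(\pi^S)\to I_S\le I_B,\qquad \tfrac HT J(\pi)\to I_B+\Gamma.
$$
Take $c=\Gamma/(2H)$. ∎

For $L\ge3$, say that $F$ *preserves ties* if, for all $s,s'\in(0,1)$, $y,y'\in(0,1)^2$ and $z\in(0,1)^{L-3}$,
$$
F(s,y,z)=F(s,y',z)\ \Longrightarrow\ F(s',y,z)=F(s',y',z).\tag{3}
$$

**Lemma 3.** *Under Assumption 2 with $L\ge3$, a supermodular $F$ that preserves ties is convex-additive.*

*Proof.* Let $y,y'\in(0,1)^{L-1}$ satisfy $F(s,y)=F(s,y')$. We show that $F(s',y)=F(s',y')$ by induction on the number of coordinates in which $y$ and $y'$ differ.

If $y\ne y'$, strict monotonicity gives $i,j$ with $y_i<y_i'$ and $y_j>y_j'$. Keep the other coordinates of $y$ fixed, and move these two along the segments
$$
(y_i,y'_j)\to(y'_i,y'_j)\to(y'_i,y_j).
$$
The value of $F(s,\cdot)$ starts below $F(s,y)$ and ends above it. So some point $\tilde y$ on the path ties with $y$. It agrees with $y'$ in coordinate $i$ or $j$. Apply (3) and symmetry to $y,\tilde y$, and the induction hypothesis to $\tilde y,y'$.

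Hence, for any $y,y'$, the continuous function $s\mapsto F(s,y)-F(s,y')$ vanishes everywhere or nowhere, and so has constant sign. Changing common coordinates one at a time verifies the hypothesis of Fact 2.

By symmetry, swapping $u_i$ and $u_j$ gives another additive representation. A third function is unchanged, so the common factor in Fact 2 is one and $u_i-u_j$ is constant. We may thus take a single strictly increasing $u$. Then $F(x)=\phi(\sum_iu(x_i))$, where $\phi(s)=F(u^{-1}(s/L)\mathbf 1)$ is continuous and strictly increasing on an open interval.

Apply supermodularity to the point with $u$-values $(s/L+\delta/2,\,s/L-\delta/2,\,s/L,\dots,s/L)$ and the point obtained by swapping its first two coordinates. For every $s$ and all small $\delta$, this gives
$$
\phi(s+\delta)+\phi(s-\delta)\ge2\phi(s).
$$
If $\phi$ rose above one of its chords, the rightmost maximizer of the excess would violate this inequality. So $\phi$ is convex. ∎

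**Proof of part (a): staggering.** Let $\mathcal S$ isolate order $m$. By Fact 3 and symmetry, there are $x^0\le x^1$ in $[0,1]^{L-m}$ and $v^0\le y'$ in $[0,1]^m$ such that the function $q=F(x^1,\cdot)-F(x^0,\cdot)$ satisfies $q(v^0)>q(y')$. Replace $y'$ by a minimizer of $q$ on the segment $[v^0,y']$. Then
$$
\int_0^1q\big(v^0+s(y'-v^0)\big)\,ds-q(y')>0.\tag{4}
$$
This inequality survives small perturbations. We may therefore assume that all entries lie in $(0,h)$ for some $h<1$, that $x^0<x^1$ and $v^0<y'$ in every coordinate, and that the entries of $y'$ are distinct.

Put $y=y'-\zeta\mathbf 1$. For small $\zeta>0$, isolation applies to $h,y,y'$. For $0<\varepsilon<1$, take
$$
x(s)=\min\{x^0+s(x^1-x^0),\,h\mathbf 1\},\qquad v(s)=v^0+\min\{s/\varepsilon,1\}(y'-v^0),\qquad \eta=1,
$$
where the first minimum is coordinatewise. As $\zeta\to0$, the quantity $\Gamma$ tends to
$$
\int_0^\varepsilon\!\big[F(x(s),y')-F(x(s),v(s))\big]ds-\int_0^\varepsilon\!\big[F(x(1+s),y')-F(x(1+s),v(s))\big]ds.
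$$
After division by $\varepsilon$, this tends to the left side of (4) as $\varepsilon\to0$. Choose $\varepsilon$ and then $\zeta$ small enough that $\Gamma>0$, and apply Lemma 2.

**Proof of part (b): reversal.** By part (a), we may assume that $F$ is supermodular. By Lemma 1, $\mathcal S$ isolates an order $m$ with $2\le m\le L-1$. By Lemma 3, $F$ does not preserve ties.

Take a violation of (3). Use symmetry to place the varying common coordinate among the first $L-m$ coordinates, and the two compared coordinates among the last $m$. This gives $y,y'\in(0,1)^m$ such that $F(x,y)-F(x,y')$ is zero at one point $x$ and nonzero at another.

Choose $h<1$ above all the entries involved. At one of those two points, say $x^0$, the sign of the difference (in $\{-,0,+\}$) differs from its sign at $h\mathbf 1$. If one of the two signs is zero, shift $y'$ slightly in the direction $\mathbf 1$ or $-\mathbf 1$ to make them opposite. After swapping $y$ and $y'$ if necessary,
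$$
F(x^0,y)>F(x^0,y'),\qquad F(h\mathbf 1,y)<F(h\mathbf 1,y').
$$
A further perturbation makes the $2m$ entries distinct, so isolation applies. Take $x(s)=x^0+\min\{s,1\}(h\mathbf 1-x^0)$ and $v(s)=y'$. The second integral in $\Gamma$ vanishes, and the first is positive for small $\eta$. Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 2

**Set up.** Fix a schedule $\pi=(S_1,\dots,S_T)$, and put $w_i=\mu_i(\max\{N_{i,T},1\})$. In case (a), let $B$ maximize $c_S+\sum_{i\in S}u_i(w_i)$ over $\mathcal S$. In case (b), let $B$ maximize $F(w_S)$, with ties broken in favor of larger $\sum_{i\in S}w_i$.

The function $G=r(B,\cdot)$ is nondecreasing and supermodular. In case (a), supermodularity follows from convexity: the arguments of $\phi$ at $x\wedge y$ and $x\vee y$ enclose those at $x$ and $y$ and have the same sum. For $i\in B$, define
$$
z_i^t=\begin{cases}\mu_i(N_{i,t})&\text{if }i\in S_t,\\ w_i&\text{otherwise.}\end{cases}
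$$

**Claim 1.** *The reward of $\pi$ in round $t$ is at most $G(z^t)$.*

*Proof.* First raise the mean of each $i\in S_t\setminus B$ to $w_i$. This does not lower the reward.

In case (a), the choice of $B$ gives
$$
c_{S_t}+\sum_{i\in S_t\setminus B}u_i(w_i)\le c_B+\sum_{i\in B\setminus S_t}u_i(w_i).
$$
Add $\sum_{i\in S_t\cap B}u_i(z_i^t)$ to both sides and apply $\phi$.

In case (b), if $S_t\cap B=\emptyset$, then $F(w_{S_t})\le F(w_B)=G(z^t)$. Otherwise, the super arms containing a fixed element of $S_t\cap B$ form a matroid. Take $\sigma:B\setminus S_t\to S_t\setminus B$ from Fact 1. We have $w_{\sigma(i)}\le w_i$, since otherwise $B-i+\sigma(i)$ would have been preferred to $B$. Symmetry and monotonicity now give the claim. ∎

**Claim 2.** $\sum_tG(z^t)\le J(\pi^B)$.

*Proof.* In increasing order, the values $z_i^1,\dots,z_i^T$ are $\mu_i(1),\dots,\mu_i(N_{i,T})$ followed by copies of $w_i$. Hence $\bar z_i^t\le\mu_i(t)$. Fact 4 and monotonicity give
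$$
\sum_tG(z^t)\le\sum_tG(\bar z^t)\le\sum_tG\big((\mu_i(t))_{i\in B}\big)=J(\pi^B).\qquad∎
$$

The two claims give $J(\pi)\le J(\pi^B)$, which proves the theorem. ∎

### B.4 Proof of Theorem 4

If $F$ is convex-additive, Theorem 3 reduces the problem to evaluating $J(\pi^S)$ for each listed $S$. Between breakpoints, the reward is a polynomial in $t$ of bounded degree. These sums can be computed exactly in polynomial time.

For hardness, we first construct an instance that forces many switches. Subscripts on $F$ denote partial derivatives, and constants may depend on $F$.

**Lemma 4** (Staircase). *Suppose that $L\ge4$ and $F$ is not convex-additive, or that $L\ge3$ and $F$ is not supermodular. Then there is a rational $p\in(0,1)^L$ with $F_L(p)>0$ and the following property. Given $n\ge2$ and a sufficiently small $\varepsilon$ with $1/\varepsilon\in\mathbb N$, one can construct in time $\mathrm{poly}(n,1/\varepsilon)$:*

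- *distinct sets $P_1,\dots,P_n$ of size $L-1$, whose curves are valid inputs and stay, coordinate by coordinate, within $\varepsilon$ of $(p_1,\dots,p_{L-1})$;*
- *a horizon $T$ and a rational $\Delta>0$;*
- *a schedule $\pi^\circ$ that plays $P_1,\dots,P_n$ in consecutive nonempty blocks and, under the reward $F(\cdot,p_L)$, beats every other schedule by at least $\Delta$.*

*Proof.* Each $F_i$ is a nonzero polynomial that is nonnegative on the cube, so it is positive on a dense open subset. In both constructions below, all the $P_j$ share a *clock* arm in the first coordinate. Any coordinate $i<L$ that is not mentioned is filled by a shared arm with constant mean $p_i$.

**Case 1: $F$ is supermodular.** Here $L\ge4$, and by Lemma 3, $F$ does not preserve ties. We claim that $W=F_{12}F_3-F_{13}F_2$ is not the zero polynomial.

Suppose that it is. Then $F_2/F_3$ is locally independent of the first coordinate wherever $F_3\ne0$. By polynomial identity, the gradients of $Q=F(s,\cdot,z)$ and $Q'=F(s',\cdot,z)$ are linearly dependent throughout $(0,1)^2$, for all $s,s',z$. By strict monotonicity, each level set of $Q$ is the graph of a continuous decreasing function on an interval, and so is connected. Thus $Q'$ is constant on every regular level set of $Q$. By Sard's theorem, any tie of $Q$ is a limit of ties at regular values, obtained by moving both points slightly upward. So $F$ preserves ties, a contradiction.

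Choose a rational $p$ with $W(p)\ne0$ and $F_L(p)>0$. Put $G(x,y)=F(x,y,p_4,\dots,p_L)$ and $y^0=(p_2,p_3)$. At $(p_1,y^0)$, the vectors $\nabla_yG$ and $\nabla_y\partial_xG$ are linearly independent. So there are $\alpha,\beta\in\mathbb Q^2$ such that, at this point,
$$
\nabla_yG\cdot\alpha=0,\quad\nabla_y\partial_xG\cdot\alpha=1,\quad\nabla_yG\cdot\beta=1,\quad\nabla_y\partial_xG\cdot\beta=0.
$$
Let $T=n$, and give the clock the curve $p_1+\delta t$. Give $P_j$ two private arms with constant means
$$
y^j=y^0+\delta^2j\,\alpha-\tfrac12\delta^3j^2\beta.
$$
For $t,j\le n$ and $\delta n\le1$, Taylor expansion gives
$$
G(p_1+\delta t,y^j)-G(p_1+\delta t,y^0)=\tfrac12\delta^3\big(t^2-(t-j)^2\big)+O(\delta^4n^3).
$$
Take $\delta$ to be a small constant multiple of $\varepsilon/n^3$. In round $t$, the set $P_t$ then beats every other choice by at least $\Delta=\delta^3/4$, regardless of the past.

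**Case 2: $F$ is not supermodular.** Choose a rational $p$ with $F_{12}(p)<0$ and $F_2(p),F_L(p)>0$. Put $\omega(x)=F_2(x,p_2,\dots,p_L)$. There is a rational constant $c\in(0,1)$ such that $\omega$ and $-\omega'$ both lie in $[c,1/c]$ near $p_1$. Set
$$
M=\lceil2n/(c^2\varepsilon)\rceil,\qquad\tau_0=0,\qquad\tau_j=M^{2j}\ \ (1\le j\le n),\qquad T=\tau_n,\qquad\rho_k=M^{-2k-1}.
$$
Block $j$ is $(\tau_{j-1},\tau_j]$, and $\pi^\circ$ plays $P_j$ there. The clock has $x_1=p_1$, and $x_{t+1}-x_t=\varepsilon/(n\tau_j)$ for $t$ in block $j$. This curve is concave and rises by at most $\varepsilon$. Write $\omega_t=\omega(x_t)$.

For a schedule $(P_{j_t})_t$ and $1\le k<n$, define
$$
H_k=\rho_k\sum_{t:\,j_t\le k}\omega_t+\omega_f,
$$
where $f$ is the first round in which $P_{k+1}$ is played. The last term is omitted if there is no such round. Note that $0\le H_k\le2T/c$.

**Claim 3.** *Suppose that $k+1$ is the largest index whose set of rounds differs from that in $\pi^\circ$. Then $H_k\ge H_k(\pi^\circ)+\kappa$, where $\kappa=c/(2T)$.*

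*Proof.* Indices at most $k+1$ are played exactly in rounds $1,\dots,\tau_{k+1}$. For $f\le\tau_{k+1}$, put $\psi(f)=\rho_k\sum_{t<f}\omega_t+\omega_f$. Then $H_k(\pi^\circ)=\psi(\tau_k+1)$ and
$$
\psi(f+1)-\psi(f)=\rho_k\omega_f-(\omega_f-\omega_{f+1}).
$$
For $f\le\tau_k$, this difference is at most $\rho_k/c-c\varepsilon M\rho_k/n\le-\rho_k/c$. For $f>\tau_k$, it is at least $c\rho_k-\varepsilon\rho_k/(cnM)\ge c\rho_k/2$.

So starting $P_{k+1}$ in any round other than $\tau_k+1$ adds at least $c\rho_k/2$ to $H_k$. Starting it in that round and later returning to a smaller index adds at least $c\rho_k$. Never playing it gives $H_k\ge c\rho_k\tau_{k+1}=cM\ge2/c$, whereas $H_k(\pi^\circ)\le\psi(1)\le1/c$. Since $\rho_k\ge1/T$, the claim follows. ∎

Let $\lambda=c\kappa/(8T)$ and $\Lambda=\sum_{k=1}^{n-1}\lambda^{n-k}H_k$. For a schedule other than $\pi^\circ$, take $k$ as in Claim 3. We have $k\ge1$, because at least two indices must have different sets of rounds. The terms of $\Lambda$ above $k$ equal those of $\pi^\circ$. The terms below $k$ change by at most $4T\lambda^{n-k+1}/c=\lambda^{n-k}\kappa/2$ in total. Hence
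$$
\Lambda\ge\Lambda(\pi^\circ)+\lambda^n\kappa/2.\tag{5}
$$

Give $P_j$ one private arm, in the second coordinate, whose $s$-th pull has mean $p_2-\zeta\xi_j(s)$. Here
$$
\xi_j(s)=\sum_{k=j}^{n-1}\lambda^{n-k}\rho_k+\lambda^{n-j+1}\,\mathbb 1\{s=1,\ j\ge2\}\in[0,1].
$$
This curve is constant from its second pull on, so it is concave. Every schedule satisfies $\sum_t\omega_t\xi_{j_t}(s_t)=\Lambda$, where $s_t$ counts the plays of $P_{j_t}$ up to round $t$. Taylor expansion therefore gives, for a constant $C\ge1$,
$$
\Big|J-\sum_tF(x_t,p_2,\dots,p_L)+\zeta\Lambda\Big|\le CT\zeta^2.
$$
Take $\zeta=\min\{\varepsilon,\lambda^n\kappa/(8CT)\}$. By (5), $\pi^\circ$ wins by at least $\Delta=\zeta\lambda^n\kappa/4$. All numbers have polynomial bit length, because $\log T=O(n\log M)$. ∎

**Reduction.** We reduce from Vertex Cover (Karp, 1972). Take a graph with edges $e_1,\dots,e_n$, where $n\ge2$, and a bound $k\le n$. Put $D=F_L(p)$. Choose $\varepsilon=\Theta(1/n)$ so that the $\varepsilon$-box around $p$ lies in the open cube and $|F_L-D|\le D/(4n)$ on it. Apply Lemma 4, and compute the value $J^\circ$ of $\pi^\circ$ by summing polynomials block by block.

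Let $\eta=\min\{\varepsilon,\Delta/(2Dn)\}$. For each vertex $v$, add a base arm with mean $p_L-\eta$ at its first pull and $p_L$ afterwards. The super arms are the sets $P_j+v$ with $v\in e_j$. The threshold is
$$
J^\circ-\eta D\,(k+\tfrac12).
$$
The value of a schedule equals the value of its underlying sequence of sets $P_j$, minus one charge for each vertex used. By the mean value theorem, each charge lies between $\eta D(1-\frac1{4n})$ and $\eta D(1+\frac1{4n})$.

Given a cover of size at most $k$, follow $\pi^\circ$ using only vertices of the cover. The charges total at most $\eta D(k+\frac14)$, so the threshold is met.

Conversely, suppose that a schedule meets the threshold. Since $\eta D(k+\frac12)<\Delta$, its underlying sequence is $\pi^\circ$. The vertices it uses therefore cover every edge. There are at most $k$ of them, because $(k+1)(1-\frac1{4n})>k+\frac12$. ∎

### B.5 Proof of Corollary 1

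Let $Z$ count the successes among arms $3,\dots,L$, whose means form the vector $z$. Put $\alpha(z)=\mathbb E\,a_Z$ and $\beta(z)=\mathbb E\,a_{Z+1}$. Then
$$
F(x_1,x_2,z)=\mathbb E\,g(Z)+\alpha(z)(x_1+x_2-x_1x_2)+\beta(z)\,x_1x_2.
$$
The derivative $F_1=(1-x_2)\alpha+x_2\beta$ is positive on the open cube, so Assumption 2 holds. Also, $F_{12}=\mathbb E[a_{Z+1}-a_Z]$, and at the vertices of the cube $Z$ takes each value in $\{0,\dots,L-2\}$ deterministically. Fact 3 then gives the criterion for supermodularity.

Now suppose that $L\ge3$ and $F$ is convex-additive, and hence supermodular. Choose $x_1\ne x_2$, and choose $s$ with $2u(s)=u(x_1)+u(x_2)$. Then $F(x_1,x_2,z)=F(s,s,z)$ for every $z$. The pairs $(x_1,x_2)$ and $(s,s)$ differ in their sum or their product. So there is a fixed $(b,b')\ne(0,0)$ with $b\,\alpha(z)=b'\beta(z)$ for all $z$.

Passing to the vertices gives $b\,a_k=b'a_{k+1}$ for $0\le k\le L-2$. Since $0\le a_0\le\dots\le a_{L-1}$ and $a_{L-1}>0$, we have $b\ne0$ and $\theta:=b'/b\in[0,1]$.

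If $\theta=1$, then $g$ is affine. If $\theta<1$, then $g(k)=c_0+c_1\theta^{L-k}$ with $c_1>0$ and $0^0=1$, so that
$$
F(x)=c_0+c_1\prod_i\big(\theta+(1-\theta)x_i\big).
$$
Conversely, both forms are convex-additive. For the second, take $u(x)=\log(\theta+(1-\theta)x)$ and $\phi(s)=c_0+c_1e^s$. ∎
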